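# ON THE LEAST NUMBER OF FUNCTION VALUES IN STABLE CONTINUOUS DIVIDED DIFFERENCES FOR KURCHATOV'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurchatov's two-point method converges quadratically when its divided difference approximates the derivative at the midpoint to second order. We ask how many values of an operator on $\mathbf R^d$, besides the value at the midpoint, such a divided difference needs. We consider linear formulas which are stable: for two points at distance $2r$, the nodes lie within $O(r)$ of them and the weights are $O(1/r)$. If the nodes depend continuously on the two points, the least number is $2d$ for $d=1,2,4,8$ and $2d+2$ for every other $d$. If only the divided difference itself has to be continuous, the least number is $2d$ for $d=1,2,4,8$, seven for $d=3$, and $2d+2$ for odd $d\ge5$. In this second setting we show that it is $2d+1$ or $2d+2$ for the remaining even $d$, but we do not decide which.

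*2020 Mathematics Subject Classification.* 65H10, 65D25, 65Y20, 57R25.

*Key words and phrases.* Kurchatov's method, divided differences, Lipschitz conditions, lower bounds, vector fields on spheres.

## 1. INTRODUCTION

We study the cost of approximating a solution $x^*$ of a system

$$F(x)=0, \tag{1.1}$$

where $F$ is a smooth operator from an open subset of $\mathbf R^d$ into $\mathbf R^d$, and only values of $F$ are available.

Argyros [1] analyzes the iteration

$$x_{n+1}=x_n-[2x_n-x_{n-1},x_{n-1};F]^{-1}F(x_n), \tag{1.2}$$

which goes back to Kurchatov [11]. The matrix $[x,y;F]$ is a divided difference of order one, that is,

$$[x,y;F](x-y)=F(x)-F(y). \tag{1.3}$$

Apart from normalizing factors, two central hypotheses of that analysis, [1, (3.1)] and [1, (2.3)], are

$$\|[x,y;F]-[x',y';F]\|\le\alpha(\|x-x'\|+\|y-y'\|), \tag{1.4}$$

$$\|[2y-x,x;F]-F'(y)\|\le c\|y-x\|^2. \tag{1.5}$$

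For $d=1$ the difference quotient has both properties. In higher dimensions a divided difference has to be constructed, and derivatives tend to reappear. The one in [1, Example 3.5] uses a derivative wherever two iterates agree. The standard second-order formula for systems is the symmetrized coordinatewise divided difference of Grau-Sánchez, Noguera and Amat [8]; see also [6], and [13] for its use as a discrete gradient. It has $2d$ nodes, but it divides by the coordinates of $x-y$. Its weights therefore blow up as one coordinate tends to zero, and in the limit it needs partial derivatives.

We determine what it costs to remove this defect. We consider formulas which are linear in finitely many values of $F$, satisfy (1.3) and (1.5), and have nodes and weights of the same scale as in the scalar quotient (Definition 2.1). The table gives the least number of nodes other than the midpoint. This is the number of new evaluations of $F$ in a step of (1.2).

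| dimension | nodes continuous in $(x,y)$ | $[x,y;F]$ continuous in $(x,y)$ |
|---|---|---|
| $d=1,2,4,8$ | $2d$ | $2d$ |
| $d=3$ | $8$ | $7$ |
| odd $d\ge5$ | $2d+2$ | $2d+2$ |
| other even $d$ | $2d+2$ | $2d+1$ or $2d+2$ |

The entries $2d$ and $2d+2$ are attained by formulas that also satisfy (1.4). Hence, within this class, conditions (1.3)–(1.5) can be met at the customary cost of $2d$ values if and only if $d\in\{1,2,4,8\}$.

We claim no novelty for the count $2d$ in the absence of continuity. It follows from a rank argument like the one by which Webb [15] and Margolin [12] bounded the size of designs of resolution IV. Second-order gradient formulas in fixed directions, which need not satisfy (1.3), are also well known [4].

The lower bounds above $2d$ and the seven-node formula are, to our knowledge, new. A formula with $2d$ nodes is essentially a frame, so the theorem of Bott–Milnor [2] and Kervaire [10] accounts for the first extra value. The main work is to show that the spare node of a formula with $2d+1$ continuous nodes does not help.

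Section 2 contains the definitions, the optimal formulas and their local convergence analysis. Section 3 describes formulas with at most one spare node. The two columns of the table are established in Sections 4 and 5.

## 2. ADMISSIBLE DIVIDED DIFFERENCES FOR METHOD (1.2)

Vector norms are Euclidean, and $e_1,e_2,\dots$ are the standard basis vectors. For $x\ne y$ put

$$m=\frac{x+y}2,\qquad r=\frac{\|x-y\|}2,\qquad u=\frac{x-y}{2r},\qquad \pi_u=I-uu^T.$$

In (1.2) we have $m=x_n$ and $r=\|x_n-x_{n-1}\|$.

**Definition 2.1.** A *formula with $N$ nodes* assigns to each pair $x\neq y$ points $z_0=m$, $z_1=x$, $z_2=y$, $z_3,\dots,z_N$ and weights $\omega_0,\dots,\omega_N\in\mathbf R^d$, all independent of $F$, such that

$$[x,y;F]=\sum_{k=0}^NF(z_k)\,\omega_k^T \tag{2.1}$$

satisfies (1.3) for every $F$. Nodes may coincide and weights may vanish. The formula is *admissible* if the following hold for $x\ne y$ in the unit ball.

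(A1) There is a constant $K$ such that $\|z_k-m\|\le Kr$ for all $k$, and $\sum_k\|\omega_k\|\le K/r$.

(A2) For each polynomial map $F$ of degree at most two there is a constant $c$ such that $\|[x,y;F]-F'(m)\|\le cr^2$.

The formula *has continuous nodes* if $z_3,\dots,z_N$ are continuous on $\{x\ne y\}$. No continuity of the weights is required. The formula is *continuous* if $[x,y;F]$ is continuous on $\{x\neq y\}$ for every polynomial map $F$.

Condition (A2) is (1.5) for quadratic maps, and continuity follows from (1.4) on bounded sets. Condition (A1) expresses stability: errors of size $\eta$ in the values change (2.1) by at most $K\eta/r$. It holds automatically when the nodes and weights are continuous and the formula commutes with translations and dilations. We can always increase $N$ by adding copies of $m$ with weight zero.

If $d\in\{1,2,4,8\}$, identify $\mathbf R^d$ with the reals, complex numbers, quaternions or octonions, with $e_1=1$. Put $J=d$ and $a_j(u)=e_ju$. For other $d$ put $J=d+1$, $a_1(u)=u$ and $a_{j+1}(u)=\pi_ue_j$. In both cases

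$$a_1=u,\qquad a_j\perp u\ \ (j\ge2),\qquad \|a_j\|\le1,\qquad\sum_{j=1}^Ja_ja_j^T=I. \tag{2.2}$$

Define

$$[x,y;F]=\sum_{j=1}^J\frac{F(m+ra_j)-F(m-ra_j)}{2r}\,a_j^T. \tag{2.3}$$

The separate treatment of the direction $u$ is as in the discrete gradient of Gonzalez [7].

**Theorem 2.2.** *Formula (2.3) is admissible and continuous, and it has $2J$ continuous nodes. Moreover, let $F'$ and $F''$ have Lipschitz constants $L_1$ and $L_2$ on an open convex set $D$. Then:*

(a) *for pairs whose nodes lie in $D$, (1.5) holds with $c=\sqrt d\,L_2/6$, and (1.4) holds with $\alpha=C_dL_1$, where $C_d$ depends only on $d$;*

(b) *if $x^*\in D$ solves (1.1) and $F'(x^*)$ is invertible, then for $x_{-1}\ne x_0$ close enough to $x^*$, method (1.2) either reaches $x^*$ or converges to it with R-order at least two, and*

$$\|x_{n+1}-x^*\|\le C\big(\|x_n-x^*\|+\|x_n-x_{n-1}\|^2\big)\|x_n-x^*\|. \tag{2.4}$$

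*Proof.* Identity (1.3) and condition (A1) follow from (2.2), and the nodes and weights are continuous. By Taylor's formula, the $j$th quotient in (2.3) equals $F'(m)a_j+\rho_j$, where $\|\rho_j\|\le L_2r^2\|a_j\|^3/6$. By (2.2) and the Cauchy–Schwarz inequality,

$$\|[x,y;F]-F'(m)\|=\Big\|\sum_j\rho_ja_j^T\Big\|\le\Big(\sum_j\|\rho_j\|^2\Big)^{1/2}\le\frac{\sqrt d\,L_2}6r^2.$$

This proves (1.5) and (A2).

Next write

$$[x,y;F]=F'(m)+\sum_jB_ja_ja_j^T,\qquad B_j=\frac12\int_{-1}^1\big(F'(m+tra_j)-F'(m)\big)\,dt.$$

The vector $ra_j(u)$ is a Lipschitz function of $h=ru$. Hence $B_j$ is Lipschitz in $(m,h)$, with constant proportional to $L_1$. Also $\|B_j\|\le L_1r/2$, the matrix $a_ja_j^T$ is Lipschitz in $u$, and $r\|u-u'\|\le2\|h-h'\|$. Together these give (1.4).

For (b), put $\delta_n=\|x_n-x^*\|$ and let $A_n$ be the matrix in (1.2). Its nodes lie within $2\delta_n+\delta_{n-1}$ of $x^*$. When this number is small, (a) shows that $A_n^{-1}$ exists and is uniformly bounded. The relation

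$$A_n(x_{n+1}-x^*)=(A_n-F'(x_n))(x_n-x^*)+O(\delta_n^2)$$

then gives (2.4). Thus $\delta_{n+1}\le C'(\delta_n+\delta_{n-1}^2)\delta_n$ for some $C'\ge1$. For small $\theta$, the bound $\delta_n\le\theta^{2^{n+1}}/(2C')$ passes by induction from $n=-1,0$ to all $n$. Finally, $x_{n+1}=x_n$ only if $F(x_n)=0$, which near $x^*$ means $x_n=x^*$. □

**Remark 2.3.** (a) The lower bounds will use (A2) only for $m=0$ and small $r$. For formulas that annihilate constants, this much is necessary for estimate (2.4) itself. Indeed, let $F$ be quadratic with $F(0)=0$ and $F'(0)$ invertible, and take $x_0=0$. Suppose that (2.4) holds at $n=0$, with one constant $C$, for $F-\eta$ whenever $r$ and $\eta\in\mathbf R^d$ are small. Letting $\eta\to0$ along rays gives $\|A_0^{-1}F'(0)-I\|\le Cr^2$, so $A_0=F'(0)+O(r^2)$. By linearity this extends to all quadratic maps.

(b) Continuity cannot be dropped from the lower bounds. Any orthonormal basis beginning with $u$, chosen without regard to continuity, makes (2.3) admissible with $2d$ nodes.

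(c) Neither can (A1). Let $B$ be the forward difference Jacobian at $m$ with step $r^2$. Then $B\pi_u+(F(x)-F(y))u^T/(2r)$ satisfies (1.3) and (A2) with $d+2$ continuous nodes, but its weights have size $r^{-2}$.

## 3. FORMULAS WITH AT MOST ONE SPARE NODE

Let $E$ be a Euclidean space of dimension $\nu\ge1$. A *rule* on $E$ is a list of pairs $(p_k,w_k)\in E\times E$, $1\le k\le M$, such that

$$\sum_k\big(\ell(p_k)+Q(p_k)\big)w_k=\nabla\ell \tag{3.1}$$

for all linear forms $\ell$ and quadratic forms $Q$. Call the node $p_k$ *active* if $p_k\ne0$ and $w_k\neq0$. Nodes are counted by their indices, and all lines in this section pass through $0$.

**Lemma 3.1.** *A rule has at least $2\nu$ active nodes. Moreover, if $\nu\ge2$ and $M\le2\nu+1$, then $E$ has a basis $b_1,\dots,b_\nu$ for which one of the following holds.*

(I) *All active nodes lie on the axes $\mathbf Rb_i$. Each axis carries exactly two of them, except that one axis may carry three.*

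(II) *There are $2\nu+1$ active nodes. Each axis $\mathbf Rb_i$ with $i\ge3$ carries exactly two. The other five lie in the span of $b_1,b_2$, and no three of these lie on a line.*

*Proof.* Discard the inactive nodes. By (3.1), $\ell+Q$ can vanish at all nodes only if $\ell=0$. Hence the nodes span $E$. Furthermore, the restrictions to the nodes of the linear forms and of the quadratic forms are two spaces with zero intersection. So there are at least $\nu+\varrho$ nodes, where $\varrho$ is the dimension of the span of the tensors $p_k\otimes p_k$.

Choose a basis $b_1,\dots,b_\nu$ among the nodes, with coordinate functions $t_1,\dots,t_\nu$. The tensors $b_i\otimes b_i$ are independent, so $\varrho\ge\nu$. This proves the first assertion.

We shall use the following observation.

(†) If the nodes lie on lines $\mathbf Rg_1,\dots,\mathbf Rg_s$ and the tensors $g_j\otimes g_j$ are independent, then none of these lines carries exactly one node.

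To see this, apply (3.1) to a quadratic form vanishing on all these lines except the one in question.

Now let $M\le2\nu+1$. If all nodes lie on the axes, (†) gives (I). Otherwise $\varrho=\nu+1$ and there are exactly $2\nu+1$ nodes. Modulo the tensors $b_i\otimes b_i$, the tensor $p\otimes p$ is represented by the array $(t_i(p)t_j(p))_{i<j}$. For nodes off the axes these arrays are nonzero and mutually proportional. All such nodes therefore have the same support $S=\{i:t_i(p)\ne0\}$.

If $|S|\ge3$, the identities $t_i/t_j=(t_it_l)/(t_jt_l)$ show that these nodes lie on one line. Then (†) requires $2\nu+2$ nodes, which is impossible. We may therefore assume $S=\{1,2\}$.

For $i\ge3$, (3.1) with $Q=t_i^2$ shows that the $i$th axis carries at least two nodes. The remaining nodes lie in the span of $b_1,b_2$ and occupy at least three lines. The count in the first paragraph, applied to forms in $t_1,t_2$ alone, shows that there are at least $2+3$ of them. Hence all these counts are exact. If three of the five lay on a line, the other two would occupy one line each, contrary to (†). □

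We now pass from formulas to rules on the tangent spaces of a sphere. Let $d\ge2$, $\nu=d-1$ and $M=N-2$. For $\varepsilon\ge0$, let $\mathcal C_\varepsilon$ be the set of $(u,p_1,w_1,\dots,p_M,w_M)$ such that

$$u\in S^\nu,\qquad p_k,w_k\in u^\perp,\qquad\|p_k\|\le K,\qquad\sum_k\|w_k\|\le K,$$

$$\Big\|\sum_kp_kw_k^T-\pi_u\Big\|+\Big\|\sum_kp_k\otimes p_k\otimes w_k\Big\|\le\varepsilon. \tag{3.2}$$

A point of $\mathcal C_0$ is a rule on $u^\perp$. The sets $\mathcal C_\varepsilon$ are compact and decrease to $\mathcal C_0$. Consequently,

$$\text{an open condition that holds on }\mathcal C_0\text{ holds on }\mathcal C_\varepsilon\text{ for all small }\varepsilon. \tag{3.3}$$

A *section* is a map defined on $S^\nu$ whose value at $u$ has first component $u$.

To describe formulas without labelling their nodes, define

$$\Phi(u,p,w)=\Big(u,\ \Big(\sum_kp_k^\beta w_k\Big)_{|\beta|\ge1}\Big),\qquad\mathcal M_\varepsilon=\Phi(\mathcal C_\varepsilon).$$

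Here $p^\beta$ runs through the nonconstant monomials on $\mathbf R^d$, and the target has the product topology. The sets $\mathcal M_\varepsilon$ are compact and metrizable, and they decrease to $\mathcal M_0$. Two points have the same image exactly when they have the same $u$ and define the same vector measure $\sum_kw_k\delta_{p_k}$ on $u^\perp\setminus\{0\}$.

**Proposition 3.2.** *Assume that a formula with $N$ nodes is admissible. Then $N\ge2d$. Moreover, for $d\ge2$ and every $\varepsilon>0$:*

(a) *if the formula has continuous nodes, then $\mathcal C_\varepsilon$ has a continuous section;*

(b) *if the formula is continuous, then $\mathcal M_\varepsilon$ has a continuous section.*

*Proof.* The case $d=1$ is trivial. For $d\geq 2$ take $x=ru$ and $y=-ru$. Applying (A2) to the monomials of degrees one and two gives, uniformly in $u$,

$$\sum_kz_k\omega_k^T=I+O(r^2),\qquad\sum_kz_k\otimes z_k\otimes\omega_k=O(r^2).$$

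Apply $\pi_u$ to every factor. The terms $k=0,1,2$ disappear. With

$$p_k(u)=r^{-1}\pi_uz_{k+2},\qquad w_k(u)=r\,\pi_u\omega_{k+2},$$

the left side of (3.2) is therefore $O(r)$. Fixing $r$ small and using (A1), we obtain a section $s$ of $\mathcal C_{\varepsilon/2}$, possibly discontinuous. Since $\varepsilon$ is arbitrary, $\mathcal C_0$ is nonempty. Lemma 3.1 gives $N-2\ge2(d-1)$.

(a) Fix $u_0$. For $u$ near $u_0$, the nodes $p_k(u)$ and the weights $\pi_uw_k(u_0)$ define a continuous local section of $\mathcal C_\varepsilon$. For fixed $u$ and fixed nodes, the constraints on the weights are convex. A partition of unity therefore gives a global continuous section.

(b) We have

$$\sum_kp_k^\beta w_k=r^{1-|\beta|}\,\pi_u\sum_{k=0}^N(\pi_uz_k)^\beta\omega_k.$$

The polynomial $z\mapsto(\pi_uz)^\beta$ is a combination of finitely many fixed monomials, with coefficients continuous in $u$. Hence $\Phi\circ s$ is continuous. □

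## 4. THE COST OF METHOD (1.2) WITH CONTINUOUS NODES

We use the theorem of [2], [10]: for $\nu\ge1$, the tangent bundle $TS^\nu$ is trivial only if $\nu=1,3,7$.

**Theorem 4.1.** *The least $N$ for which $\mathbf R^d$ has an admissible formula with $N$ continuous nodes is $2d$ if $d\in\{1,2,4,8\}$, and $2d+2$ otherwise.*

*Moreover, if $d\notin\{1,2,4,8\}$ and $M=2\nu+1$, then for every $K$ the set $\mathcal C_\varepsilon$ has no continuous section once $\varepsilon$ is small enough.*

*Proof.* By Theorem 2.2 and Proposition 3.2, it suffices to prove the second assertion. We show that for $\nu\ge2$ and small $\varepsilon$, a continuous section makes $TS^\nu$ trivial.

*Case 1: $\nu\ge3$.* Choose $c_1,\dots,c_M\in\mathbf R^{\nu-2}$ so that, for any $\nu-2$ disjoint pairs of indices $\{i,j\}$, the differences $c_i-c_j$ form a basis. A generic choice works, since we need only avoid the zeros of finitely many nonzero polynomials. For $(u,p,w)\in\mathcal C_\varepsilon$ define

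$$V=\sum_k\langle w_k,p_k\rangle\,p_kc_k^T:\ \mathbf R^{\nu-2}\to u^\perp. \tag{4.1}$$

Inactive nodes contribute nothing to this sum. We claim that $V$ is injective at every point of $\mathcal C_0$.

In both cases of Lemma 3.1 there are $\nu-2$ coordinates $t_s$ with the following property: $t_s$ vanishes at all active nodes except two, say $p_i=\lambda b_s$ and $p_j=\lambda'b_s$. The pairs $\{i,j\}$ belonging to different $s$ are disjoint. Apply (3.1) to $t_s$ and $t_s^2$, and take inner products with $b_s$:

$$\lambda\langle w_i,b_s\rangle+\lambda'\langle w_j,b_s\rangle=1,\qquad\lambda^2\langle w_i,b_s\rangle+\lambda'^2\langle w_j,b_s\rangle=0.$$

Since $\lambda\lambda'\neq0$, the number $\kappa_s=\lambda^2\langle w_i,b_s\rangle$ is nonzero. By (4.1),

$$t_s(V\xi)=\kappa_s\langle c_i-c_j,\xi\rangle.$$

The choice of the $c_k$ now shows that $V\xi=0$ implies $\xi=0$.

By (3.3), $V$ is injective on $\mathcal C_\varepsilon$ for small $\varepsilon$. A continuous section thus gives $\nu-2$ independent vector fields on $S^\nu$. Their orthogonal complement in $TS^\nu$ is a plane bundle. It is trivial because $\pi_{\nu-1}(SO(2))=0$ for $\nu\ge3$. Hence $TS^\nu$ is trivial.

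*Case 2: $\nu=2$ and $M=5$.* Here (4.1) gives no vector field. We use instead a Gale transform of the weights (see [16, Chapter 6]), in three steps.

*Step 1: five points in a plane.* Put

$$\mu_k=\|p_k\|^2w_k,\qquad H=\Big\{a\in\mathbf R^5:\sum_k a_k=0\Big\},$$

and define $T:H\to u^\perp$ by $Ta=\sum_ka_k\mu_k$. On $\mathcal C_0$, (3.1) shows that the $\mu_k$ span $u^\perp$ and have sum zero. So $T$ is onto.

Whenever $T$ is onto, let $P=\ker T$, and let $q_k$ be the orthogonal projection of $e_k\in\mathbf R^5$ onto the plane $P$. The $q_k$ span $P$ and have sum zero. Furthermore, $T$ maps the space

$$\mathcal D(q)=\Big\{a\in H:\sum_ka_kq_k=0\Big\}=H\cap P^\perp \tag{4.2}$$

isomorphically onto $u^\perp$. We claim that on $\mathcal C_0$

$$\text{all }q_k\text{ are nonzero, and no three of the vectors }q_k/\|q_k\|\text{ coincide.} \tag{4.3}$$

In case (II) of Lemma 3.1, let $\vartheta_k$ be the polar angle of $p_k$, and put $\zeta_k=(\cos2\vartheta_k,\sin2\vartheta_k)$. No three of the $\zeta_k$ coincide. They therefore include three distinct points of the unit circle, and their mean $\zeta$ lies in the open disc.

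Define $a',a''\in H$ by $(a'_k,a''_k)=\zeta_k-\zeta$. These vectors are independent. They belong to $P$, because $\|p\|^2$, $\|p\|^2\cos2\vartheta$ and $\|p\|^2\sin2\vartheta$ are quadratic forms. Thus $q\mapsto(\langle q,a'\rangle,\langle q,a''\rangle)$ is an isomorphism from $P$ to $\mathbf R^2$ taking $q_k$ to $\zeta_k-\zeta$. A ray from $\zeta$ meets the circle only once, so (4.3) follows.

In case (I), some axis carries exactly two active nodes, say $p_1$ and $p_2$. Applying (3.1) to the square of its coordinate gives $\mu_1=-\mu_2\ne0$. Hence $a=(3,3,-2,-2,-2)$ belongs to $P$, and $\langle q_k,a\rangle=a_k$. So no $q_k$ vanishes, and three of them can have the same direction only if $q_3=q_4=q_5$.

In that event the plane $\mathcal D(q)$ would be spanned by $e_3-e_4$ and $e_3-e_5$. But it contains the vector $(\langle\mu_k,\mu_1\rangle)_k$, whose first coordinate is nonzero. This proves (4.3).

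By (3.3), $T$ is onto and (4.3) holds on $\mathcal C_\varepsilon$ for small $\varepsilon$.

*Step 2: the tangent bundle as a pullback.* Let $X\subset(S^1)^5$ be the set of five-tuples in which no three entries coincide. Along a continuous section of $\mathcal C_\varepsilon$, the planes $P$ form a bundle over $S^2$. This bundle is orientable and has the nowhere vanishing section $q_1$. We may therefore identify it isometrically with $S^2\times\mathbf R^2$.

For $0\le t\le1$ put $q_k^t=q_k/\|q_k\|^t$. These vectors span $\mathbf R^2$, and $0$ is a convex combination of them, so their affine hull is $\mathbf R^2$. The spaces $\mathcal D(q^t)$, defined by the first equality in (4.2), consequently form a plane bundle over $S^2\times[0,1]$. Hence

$$TS^2\cong\mathcal D(q^0)\cong\mathcal D(q^1).$$

Every point of $X$ has three distinct entries, so the same equality defines a plane bundle $\mathcal D$ over $X$. By (4.3), $\mathcal D(q^1)$ is its pullback under $q^1:S^2\to X$. It remains to prove that $\pi_2(X)=0$.

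*Step 3: the space $X$.* The group $G=PSL_2(\mathbf R)$ acts on $S^1$ by Möbius maps. It acts freely on $X$, since a Möbius map fixing three points is the identity.

The action is also proper. Indeed, a sequence $g_j$ leaving every compact subset of $G$ has a subsequence that converges to a constant, locally uniformly off one point of $S^1$. Suppose that $\theta^j\to\theta\in X$ and $g_j\theta^j\to\theta'$. At least three entries of $\theta$ differ from the exceptional point. So three entries of $\theta'$ coincide, and $\theta'\notin X$.

Thus $X$ is a principal $G$-bundle over a surface $\Sigma$ without boundary. (This surface is a double cover of the real five-point moduli space described in [5]; we shall not need that fact.)

The set $X$ is the complement of finitely many subtori of codimension two in $(S^1)^5$. It is therefore connected, and $\pi_1(X)$ maps onto $\mathbf Z^5$. Since $\pi_1(G)=\mathbf Z$, the homotopy exact sequence shows that $\pi_1(\Sigma)$ is infinite. The universal cover of $\Sigma$ is then a plane, so $\pi_2(\Sigma)=0$. As $\pi_2(G)=0$, the same sequence gives $\pi_2(X)=0$.

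Consequently $q^1$ is null-homotopic, and $TS^2$ is trivial. □

## 5. THE COST OF METHOD (1.2) WITH A CONTINUOUS DIVIDED DIFFERENCE

Condition (1.4) does not force the nodes to be continuous. They may merge, split, or disappear as their weights tend to zero. The next result allows for this.

We use Čech cohomology with rational coefficients, and three standard facts about compact metrizable spaces.

(C1) A continuous surjection with acyclic fibres induces an isomorphism in cohomology (the Vietoris–Begle theorem [14, Chapter 6]).

(C2) If a finite group $\Gamma$ acts on $Y$, then $H^*(Y/\Gamma)\to H^*(Y)$ is injective [3, Chapter III].

(C3) The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies [14, Chapter 6].

**Theorem 5.1.** *Assume that a formula with $N$ nodes on $\mathbf R^d$ is admissible and continuous. Then:*

(a) *$N\ge2d+1$ if $d\notin\{1,2,4,8\}$;*

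(b) *$N\ge2d+2$ if $d$ is odd and $d\ge5$.*

*Proof.* Let $\Gamma$ be the group of permutations of the $M$ indices. It acts on $\mathcal C_\varepsilon$, and $\Phi$ is constant on its orbits.

(a) Suppose $N=2d$, so that $M=2\nu$. By Lemma 3.1, at each point of $\mathcal C_0$ all nodes are active. They are also distinct, since merging two would give a rule with fewer than $2\nu$ nodes. By (3.3), both properties hold on $\mathcal C_\varepsilon$ for small $\varepsilon$.

For such $\varepsilon$, the group $\Gamma$ acts freely and its orbits are the fibres of $\Phi$. Hence $\Phi:\mathcal C_\varepsilon\to\mathcal M_\varepsilon$ is a covering. Since $\nu\ge2$, the sphere $S^\nu$ is simply connected, and the section from Proposition 3.2(b) lifts to a continuous section of $\mathcal C_\varepsilon$. Appending the pair $(0,0)$ contradicts the second assertion of Theorem 4.1.

(b) Suppose $N=2d+1$. Then $M=2\nu+1$, and $\nu\ge4$ is even. The Euler class $\chi\in H^\nu(S^\nu)$ of the tangent bundle is nonzero. The first column of (4.1) is a nowhere vanishing section of the pullback of $TS^\nu$ to $\mathcal C_0$. Therefore $\chi$ pulls back to zero on $\mathcal C_0$. By (C2), it pulls back to zero on $\mathcal C_0/\Gamma$.

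We next show that the fibres of $\mathcal C_0/\Gamma\to\mathcal M_0$ are acyclic. By Lemma 3.1, a point of $\mathcal M_0$ is a measure with $2\nu$ or $2\nu+1$ atoms away from $0$. In the second case the fibre is a point.

In the first case, let the masses of the atoms be $g_1,\dots,g_{2\nu}$. Then $\sum_i\|g_i\|\le K$. Each atom requires one index, and one index is left over. The fibre is therefore the union of the following closed sets.

- The set $B$, where the extra node has weight zero and any position of norm at most $K$. This is a ball.
- The set $B_0$, where the extra node is at $0$ and has any weight of norm at most $K-\sum_i\|g_i\|$. This is a ball or a point.
- The sets $B_i$, $1\le i\le2\nu$, where two nodes share the $i$th atom, with weights $w$ and $g_i-w$. The permitted $w$ form a compact convex set. Its quotient by the reflection $w\mapsto g_i-w$ is $B_i$, which contracts to the image of $g_i/2$.

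The sets $B_0,\dots,B_{2\nu}$ are pairwise disjoint, and each meets $B$ in one point. So the fibre is acyclic.

By (C1), $\chi$ pulls back to zero on $\mathcal M_0$. By (C3), it pulls back to zero on $\mathcal M_\varepsilon$ for some $\varepsilon>0$. But $\mathcal M_\varepsilon\to S^\nu$ has a continuous section by Proposition 3.2(b), so it induces an injection in cohomology. This contradicts $\chi\ne0$. □

The restriction $d\ge5$ in (b) is necessary. We show this with a continuous family of Szegő quadrature rules; see [9] for such rules.

**Example 5.2.** Let $d=3$. Orient $u^\perp$ by its normal $u$, and identify it with $\mathbf C$ by an orientation-preserving linear isometry. Let $\xi,\eta\in\mathbf C$ correspond to $\pi_ue_1,\pi_ue_2$. They never vanish together. Put

$$\gamma=\frac{\bar\xi^{\,4}}{|\xi|^4+|\eta|},\qquad\lambda=\Big(\frac{\bar\eta}{|\eta|}\Big)^5,$$

with $\lambda=1$ if $\eta=0$. For $|z|<1$ define

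$$f_u(z)=z^4\,\frac{\gamma+\lambda z}{1+\bar\gamma\lambda z}=z^4\Big(\gamma+\frac{(1-|\gamma|^2)\lambda z}{1+\bar\gamma\lambda z}\Big). \tag{5.1}$$

If $\eta\ne0$, then $|\gamma|<1$ and $f_u$ is a Blaschke product of degree five. If $\eta=0$, then $|\gamma|=1$ and $f_u(z)=\gamma z^4$.

Multiplying $z,\xi,\eta$ by one unimodular number does not change (5.1). So $f_u$ is well defined on the unit disc of $u^\perp$. In local continuous coordinates, the last expression in (5.1) shows that $f_u$ depends continuously on $u$, uniformly on compact subsets of the disc. This includes the points where $\eta=0$.

By the Herglotz representation theorem, there is a unique probability measure $\sigma_u$ on the unit circle of $u^\perp$ such that

$$\frac{1+f_u(z)}{1-f_u(z)}=\int\frac{p+z}{p-z}\,d\sigma_u(p)=1+2\sum_{j\ge1}z^j\int\bar p^{\,j}\,d\sigma_u(p).$$

On the circle, the left side is regular and purely imaginary except where $f_u=1$. Hence $\sigma_u$ has at most five atoms and no other mass. All its moments are continuous in $u$. Those of orders $1,2,3$ vanish, since $f_u(z)=O(z^4)$. Thus $\sigma_u$ agrees with normalized arc length on polynomials of degree at most three.

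Regarding $p$ again as a vector in $\mathbf R^3$, define

$$[x,y;F]=\frac{F(x)-F(y)}{2r}\,u^T+\frac2r\int F(m+rp)\,p^T\,d\sigma_u(p). \tag{5.2}$$

This formula has seven nodes and is continuous. It satisfies (1.3) because $p\perp u$, and it satisfies (A1) with $K=3$. Since $2\int pp^Td\sigma_u=\pi_u$ and the odd moments up to degree three vanish, (5.2) equals $F'(m)$ for every quadratic map $F$. So it is admissible.

By Theorem 5.1(a), seven is the least possible number. By Theorem 4.1, the nodes of (5.2) cannot be labelled continuously.

**Remark 5.3.** Theorems 2.2, 4.1 and 5.1, Proposition 3.2 and Example 5.2 establish the table in Section 1. One question remains: for even $d\notin\{2,4,8\}$, can a continuous admissible formula have $2d+1$ nodes? Theorem 4.1 shows that its nodes could not be continuous. The proof of Theorem 5.1(b) does not apply, because an odd-dimensional sphere has Euler class zero.
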